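# An Exact Threshold for the Loss of Acceleration in Unit-Step Hybrid Gradient Methods on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract:** Khan's hybridization multiplies the step of an accelerated gradient method by a factor $\alpha\in(1,2)$. We ask how much hybridization the acceleration can withstand. We answer this for strictly convex quadratics of any dimension, when the backtracking parameter equals one at every step. The step size is then $a/\gamma_k+b$, where $\gamma_k$ is a delayed Rayleigh quotient. One explicit number $c$, depending on $a$, $b$ and the extreme eigenvalues $\lambda_1<\lambda_n$, decides the behavior from almost every starting point, provided the first step size is not a reciprocal eigenvalue. If $0<c\le1$, the step sizes converge to $2/(\lambda_1+\lambda_n)$, and the rate is exactly the worst-case steepest descent factor $q$. If $c\le0$, the rate is no better. If $c>1$, the step sizes have no limit and the gradient is $o(q^k)$. In particular, acceleration is lost whenever $a+b\lambda_n\ge3/2$, and the constant $3/2$ is optimal.

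**Keywords:** accelerated gradient methods; hybridization; Barzilai–Borwein step; convergence rate; global stability

**MSC:** 90C20; 65K05; 39A30

## 1. Accelerated Gradient Schemes and Their Hybrid Versions

Gradient methods for the problem $\min f(x)$, $x\in\mathbb R^N$, have the form

$$x_{k+1}=x_k-h_kg_k,\qquad g_k=\nabla f(x_k).\tag{1}$$

The SM method [1] takes $h_k=t_k\gamma_k^{-1}$. Here $t_k$ comes from backtracking, and the acceleration parameter $\gamma_k$ is a scalar substitute for the Hessian. Khan's three-term process [2] turns it into the HSM method [3], which multiplies the step by $\alpha\in(1,2)$. The modADS method [4] takes $h_k=t_k\gamma_k^{-1}+t_k^2$. Its hybrid version HmodADS, due to Petrović, Vučetić and Jovanović Spasojević [5], is

$$h_k=\alpha\,(t_k\gamma_k^{-1}+t_k^2),\qquad \gamma_{k+1}=2\,\frac{f(x_{k+1})-f(x_k)+h_k\|g_k\|^2}{h_k^2\|g_k\|^2}.\tag{2}$$

Throughout, $f(x)=\frac12(x-x^*)^TA(x-x^*)$, where $A$ is symmetric with distinct eigenvalues $0<\lambda_1<\dots<\lambda_n$ of arbitrary multiplicities, and $n\ge2$. Then $\gamma_{k+1}$ is a Rayleigh quotient, and for $t_k=1$ all four methods become

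$$h_{k+1}=\phi(\gamma_{k+1}),\qquad \phi(\gamma)=\frac a\gamma+b,\qquad \gamma_{k+1}=\frac{g_k^TAg_k}{g_k^Tg_k}.\tag{3}$$

The pair $(a,b)$ is $(1,0)$ for SM, $(\alpha,0)$ for HSM, $(1,1)$ for modADS and $(\alpha,\alpha)$ for HmodADS. The natural benchmark is the best constant step $h_*$ and its convergence factor $q$:

$$h_*=\frac2{\lambda_1+\lambda_n},\qquad q=\frac{\lambda_n-\lambda_1}{\lambda_n+\lambda_1}.$$

The number $q$ is also the worst-case factor of steepest descent.

The case $(a,b)=(1,0)$ is the Barzilai–Borwein method [6]. Raydan [7] proved its convergence, and Dai and Liao [8] its R-linear convergence. Li and Sun [9] obtained the factor $1-\lambda_1/\lambda_n$. Yang and Yuan [10] then showed that the exact worst-case factor is $q$, attained on an unstable stationary orbit. Li, Jiang and Hong [11] constructed, with computer assistance, attracting cycles for particular spectra. For HmodADS, the quadratic analysis in [5] assumes an inequality that forces $\lambda_n/\lambda_1<2$.

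More is known when the Rayleigh quotient is not delayed. Akaike [12] described the limit behavior of steepest descent, and relaxed versions were studied in [13–15]. In particular, [15] observes that strongly over-relaxed steps settle at $h_*$, and justifies this in a simplified setting.

The delay in (3) is what destabilizes the slow stationary orbit. This suggests a question that we have not seen asked: *for which $\alpha$ is the hybrid of an accelerated method still accelerated?* We assume

$$a\ge1,\qquad b\ge0,\qquad (a,b)\ne(1,0),$$

and show that the answer is determined by

$$c=\frac{2\,(q-\theta_n)(q+\theta_1)}{a\,q^2},\qquad \theta_i=a+b\lambda_i-1.\tag{4}$$

Fix $h_0>0$ with $I-h_0A$ nonsingular. For almost every $x_0$, the iteration (1), (3) behaves as follows.

- If $c\le0$, then $\|g_{k+1}\|/\|g_k\|\to\theta_n\ge q$ (Theorem 1).
- If $0<c\le1$, then $h_k\to h_*$ and $\|g_{k+1}\|/\|g_k\|\to q$ (Theorem 1).
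- If $c>1$, then $h_k$ has no limit and $\|g_k\|=o(q^k)$ (Theorem 3).

The second statement is the main one. It is global, it holds for every position of the interior eigenvalues, and it includes the critical value $c=1$, where linearization is inconclusive. We also find the exact worst-case factor, $\max\{q,\theta_n\}$ (Theorem 2).

## 2. Normalization of the Hybrid Modified Accelerated Gradient Method

Backtracking along a direction $d_k$ starts from $t=1$ and reduces $t$ until $f(x_k+td_k)\le f(x_k)+\sigma tg_k^Td_k$, where $0<\sigma<1/2$.

**Proposition 1.** *Suppose that backtracking uses $d_k=-g_k$ or $d_k=-\alpha g_k$, and that $\alpha\lambda_n\le2(1-\sigma)$. Then HmodADS is the iteration (1), (3) with $a=b=\alpha$. The inequality holds whenever $\alpha(1+\lambda_n)<2$.*

**Proof.** For $d_k=-sg_k$, the value $t=1$ is accepted exactly when $s\,g_k^TAg_k\le2(1-\sigma)\|g_k\|^2$. If $\alpha(1+\lambda_n)<2$, then $\alpha\lambda_n<1$. □

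By Theorem 2 below, Proposition 1 covers the whole range in which the unit-step method converges. From now on we study (1), (3), and we disregard runs that reach $x^*$ in finitely many steps.

Replacing $(A,h_k,b)$ by $(A/\lambda_n,\lambda_nh_k,\lambda_nb)$ preserves $q$, $\theta_i$ and $c$. In Sections 2–4, except in the statements of the theorems, we therefore take $\lambda_n=1$ and write $l=\lambda_1$, $\theta=\theta_n$. Then

$$h_*=1+q,\qquad 1-l=q(1+l),\qquad 0<\theta_1\le\theta,\qquad 1+\theta\le h_k\le\frac{1+\theta_1}l\quad(k\ge1).$$

Let $g_{k,i}$ be the norm of the projection of $g_k$ onto the $i$th eigenspace, so that $g_{k+1,i}=|1-h_k\lambda_i|\,g_{k,i}$. A run is *regular* if $g_{k,1}g_{k,n}\ne0$ for all $k$. Lemma 8 shows that almost every run is regular.

Following Akaike [12], put $p_i^k=g_{k,i}^2/\|g_k\|^2$. For $k\ge1$, the state $z_k=(p^k,h_k)$ lies in the compact set $X=\Delta\times[\phi(1),\phi(l)]$, where $\Delta$ is the probability simplex. We have $\|g_{k+1}\|=r(z_k)\|g_k\|$ and $z_{k+1}=Tz_k$, where

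$$r(p,h)^2=\sum_ip_i(1-h\lambda_i)^2,\qquad T(p,h)=\left(\Big(\frac{p_i(1-h\lambda_i)^2}{r(p,h)^2}\Big)_i,\ \phi\Big(\sum_i\lambda_ip_i\Big)\right).$$

The map $T$ is continuous on $\{r>0\}$, which contains the forward invariant set $\{p_n>0\}$. On the latter set we use the coordinates $W_i=p_i/p_n$, $i<n$. They satisfy

$$W_i^{k+1}=m_i(h_k)^2\,W_i^k,\qquad m_i(h)=\frac{1-h\lambda_i}{h-1}=\frac{1-\lambda_i}{h-1}-\lambda_i.$$

Each $m_i$ is strictly decreasing, $-\lambda_i<m_i\le m_1$, and $m_1(h_*)=1$. Hence

$$|m_i(h)|\le\max\{1,m_1(h)\},\qquad |m_i(h)|<1\ \text{ for } h>h_*.\tag{5}$$

Also $|m_i(h_*)|<1$ for the *interior* indices $1<i<n$.

For the rest of this section let $c>0$, that is, $\theta<q$. The solution of $\phi(\gamma_*)=h_*$ lies in $(l,1)$ and satisfies

$$a\,\frac{1-\gamma_*}{\gamma_*}=q-\theta,\qquad a\,\frac{\gamma_*-l}{\gamma_*}=q+\theta_1.\tag{6}$$

Let $Y\subset X$ be the face on which all interior $p_i$ vanish. It contains the fixed point $z_*$ given by $h=h_*$ and $W_1=W_*:=(1-\gamma_*)/(\gamma_*-l)$, and $r(z_*)=q$. On $Y$, in terms of $w=W_1/W_*$, the Rayleigh quotient is

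$$\Gamma(w)=\frac{1+lW_*w}{1+W_*w}=\gamma_*+\frac{(1-\gamma_*)(1-w)}{1+W_*w}.\tag{7}$$

The dynamics on $Y$ is therefore

$$w_{k+1}=w_k\,\Phi(w_{k-1})^2,\qquad \Phi(w)=m_1(\phi(\Gamma(w)))=\frac{1-l-l\theta-l\theta_1W_*w}{\theta+(1-l+\theta_1)W_*w}.\tag{8}$$

**Lemma 1.** *There are constants with $0<3B<C<1$ and $2(B+C)=c$ such that*

$$\Phi(w)=\frac{1-B(w-1)}{1+C(w-1)}.\tag{9}$$

*The eigenvalues of $DT(z_*)$ are the numbers $m_i(h_*)^2<1$ for interior $i$, and the two roots of $\omega^2-\omega+c$, which belong to the face $Y$.*

**Proof.** Since $\Phi(1)=1$, formula (8) has the form (9) with $B,C>0$, and $\theta>0$ gives $C<1$. From $1-l>\theta_1(1+l)$ we get $B/C=l\theta_1/(1-l+\theta_1)<1/3$. Next,

$$m_1'(h_*)=-\frac{1-l}{q^2},\qquad \phi'(\gamma_*)=-\frac a{\gamma_*^2},\qquad \Gamma'(1)=-\frac{(1-\gamma_*)(\gamma_*-l)}{1-l}.$$

By (6), $2(B+C)=-2\Phi'(1)=c$.

The Jacobian is block triangular, because the interior $W_i$ vanish at $z_*$. Its interior block is diagonal, with entries $m_i(h_*)^2$. Its $(w,h)$ block has trace $1$ and determinant $-2\Phi'(1)=c$. □

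The next lemma bounds the limit set in any dimension by quantities taken from the planar equation (8). Put

$$\bar w=\Phi(0)^2\max_{0\le w\le1}w\,\Phi(w)^2>1,\qquad \bar h=\phi(\Gamma(\bar w)).$$

**Lemma 2.** *Let $\frac25q<\theta<q$. On every orbit with $p_n>0$, the vectors $W^k$ are bounded. Its set $\Omega$ of limit points satisfies $T\Omega=\Omega$, and $W_1\le W_*\bar w$ and $h\le\bar h$ on $\Omega$.*

**Proof.** By (6), $\gamma_*=a/(a+q-\theta)>1/(1+2\theta)$. Thus $(1+\theta)(1+\gamma_*)>2$. For $\gamma_*\le\lambda_i<1$ this gives $-\lambda_i<m_i(h_k)\le m_i(1+\theta)<1$, so $W_i^k\to0$.

We collect the remaining coordinates in

$$Z=\sum_{\lambda_i<\gamma_*}\frac{\gamma_*-\lambda_i}{1-\gamma_*}\,W_i.$$

Then

$$\gamma_{k+1}-\gamma_*=\frac{(1-\gamma_*)(1-Z_k+o(1))}{1+\sum_{i<n}W_i^k}.\tag{10}$$

By (5), $Z_{k+1}\le\Phi(0)^2Z_k$ at every step. Let $k$ be large. If $Z_{k-1}\ge2$, then $h_k>h_*$ and $Z_{k+1}\le Z_k$. Otherwise $Z_{k+1}\le2\Phi(0)^4$. Hence $W^k$ is bounded, $\Omega$ is a compact subset of $\{p_n>0\}$, and $T\Omega=\Omega$.

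On $\Omega$, formula (10) holds without the error term, and $W_1\le W_*Z\le\sum_{i<n}W_i$. Comparison with (7) shows that the Rayleigh quotient lies between $\gamma_*$ and $\Gamma(Z)$.

Choose consecutive points $z,z',z''$ of $\Omega$ such that $Z''=\max_\Omega Z$. We may assume $Z''>0$. If $Z>1$, then $h'>h_*$ and $Z''<Z'$, which is impossible. So $Z\le1$, and

$$Z''\le\Phi(Z)^2Z'\le\Phi(Z)^2\Phi(0)^2Z\le\bar w.$$

Both bounds follow. □

Yang and Yuan [10] based their analysis on the function

$$\Psi(h)=\frac{\log|1-hl|+l\log|1-h|}{1+l},$$

which is at most $\log q$ on $[1,1/l]$. Hybrid steps can leave that interval, and the inequality can then fail. We show that it fails only finitely often.

**Lemma 3.** *Let $\theta<q$. On every orbit with $p_n>0$, we have $h_kl\le1+\frac25q$ for all large $k$. If $h>1$ and $hl\le1+\frac25q$, then $\Psi(h)\le\log q$, with equality only for $h=h_*$.*

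**Proof.** Put $\tau=\theta/q$. If $\tau\le\frac25$, the first claim follows from $h_kl\le1+\theta_1$.

Let $\frac25<\tau<1$. By (8),

$$\Phi(0)=\frac{1+l(1-\tau)}\tau\in\Big[\frac1\tau,\frac8{5\tau}\Big].\tag{11}$$

For $0\le w\le1$, formula (8) also gives $0<\Phi(w)\le(1-l)/(\theta+(1-l)W_*w)$. Hence $W_*w\,\Phi(w)^2\le(1-l)/(4\theta)\le1/(2\tau)$, and $W_*\bar w\le32/(25\tau^3)$. Since $(\tau-\frac25)/\tau^3\le\frac{25}{27}$, we obtain

$$(\tau-\tfrac25)(1+W_*\bar w)\le\tfrac35+\tfrac{32}{27}<2.$$

Because $(1-l)/l\ge2q$, it follows that

$$\frac{\Gamma(\bar w)}l=1+\frac{(1-l)/l}{1+W_*\bar w}>1+(\tau-\tfrac25)q.$$

Now $\phi(\gamma)\le(1+\tau q)/\gamma$ for $\gamma\le1$. Thus $\bar hl<1+\frac25q$, and Lemma 2 proves the first claim.

For $1<h\le1/l$, the second claim is the weighted arithmetic–geometric mean inequality, since $(1-hl)+l(h-1)=(1+l)q$. For $hl=1+tq$ with $0<t\le\frac25$, concavity of the logarithm gives

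$$(1+l)(\Psi(h)-\log q)=\log t+l\log\Big(1+\frac{1+t}l\Big)\le\log\big(t(2+t)\big)\le\log\tfrac{24}{25}<0.\qquad\square$$

## 3. Convergence of the Step Sizes for $c\le1$

We first remove the interior eigenvalues. The argument works somewhat beyond $c=1$, which will be used in Section 4.

**Lemma 4.** *Let $0<c\le\frac{11}{10}$. Then Lemma 2 applies. On every regular run, $W_i^k\to0$ for interior $i$, and $\liminf W_1^k>0$. If $c\le1$, then $\bar w\le4$.*

**Proof.** If $c/2\le s<1$ and $0\le w\le1$, then (9) gives $\Phi(w)\le1/(1-s+sw)$. Consequently,

$$\Phi(0)\le\frac1{1-s},\qquad w\,\Phi(w)^2\le\frac1{4s(1-s)}.$$

The choice $s=\frac12$ proves the last claim. The choice $s=0.55$ gives $\Phi(0)\le\frac{20}9$ and $\bar w\le\frac{100}{99}\Phi(0)^2<\Phi(0)^2+0.05$. The identity in (11) holds for all $0<\tau<1$ and yields $\tau\ge\frac9{20}$. So Lemma 2 applies.

Since $C\le0.55-B$ and $B<0.14$, we have $4B+C\le0.55+3B<1$ and $\Phi(0)\le(1+B)/(0.45+B)$. Therefore

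$$(4B+C)(\bar w-1)<0.55\,\frac{(0.55+3B)(1.45+2B)}{(0.45+B)^2}+0.05<3.$$

Here the fraction is less than $5$, because $0.215-0.95B-B^2>0$. The displayed inequality says that $m_1(\bar h)=\Phi(\bar w)>\frac14$. Thus, for all large $k$,

$$\tfrac14<m_1(h_k)\le\tfrac{20}9.\tag{12}$$

For interior $i$, write $m_i=(1-u_i)m_1-u_i$, where $u_i=(\lambda_i-l)/(1-l)\in(0,1)$. There are two cases.

1. If $u_i\ge\frac25$, then (12) gives $-u_i<m_i(h_k)\le\frac{14}{15}$. So $W_i^k\to0$.
2. If $u_i<\frac25$, then (12) gives $-1<1-5u_i<m_i(h_k)/m_1(h_k)<1-u_i$. So $W_i^k/W_1^k\to0$, and $W_1^k$ is bounded.

Finally, let $k$ be large. If $W_1^{k-1}\le W_*/2$, then $h_k<h_*$ and $W_1^{k+1}>W_1^k$. Otherwise (12) gives $W_1^{k+1}\ge W_*/512$. Hence $W_1^k$ stays away from zero. □

It remains to prove global stability for (8) up to the boundary of local stability. For the delayed Ricker equation, the analogous statement was conjectured by Levin and May [16] and proved for delay one, with computer assistance, by Bartha, Garab and Krisztin [17]. For (8) we compare successive extrema, an approach that goes back to Wright [18]. To reach $c=1$, we also keep track of the terms next to the extrema.

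In Lemmas 5 and 6, let $0<c\le1$ and put

$$F(v)=2\log\Phi(e^v),\qquad G(v)=v+F(v),\qquad v\le\log4.$$

These functions are defined because $B<\frac18$. Both $\log(1+B-Be^v)$ and $-\log(1-C+Ce^v)$ are concave. So $F$ is concave and strictly decreasing, with $F(0)=0$ and $F'(0)=-c$. It follows that on $(-\infty,0]$ the function $F$ is $1$-Lipschitz, and $G$ is nondecreasing and nonpositive.

**Lemma 5.** *For $0<y\le\log4$,*

$$F(F(y))<y,\tag{13}$$

$$F\big(F(y)+G(G(y))\big)<y\quad\text{if } G(y)<0.\tag{14}$$

**Proof.** *The case $c=1$.* Here $B+C=\frac12$ and $\frac38\le C\le\frac12$. Put $C_\pm=C\pm\frac14$. Expansion of (9) gives, for $x\ne0$,

$$\frac1{1-\Phi(1+x)^2}=\frac1x+C_++\frac x{16(1+C_-x)},\tag{15}$$

$$1-(1+x)\Phi(1+x)^2=\frac{x^2\,(\frac14+B-B^2x)}{(1+Cx)^2}.\tag{16}$$

Take $x=e^y-1\in(0,3]$, and set

$$\delta=1-\Phi(1+x)=\frac{x}{2(1+Cx)}\le\frac{12}{17}.$$

Define $s,\eta,\zeta$ by $e^{F(y)}=1-s$, $e^{G(y)}=1-\eta$ and $e^{G(G(y))}=1-\zeta$. Then $s=\delta(2-\delta)$.

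By (16), $0<\eta\le\frac32\delta^2<\frac34$. In particular $G(y)<0$. Applying (16) at $-\eta$, where $1-C\eta\ge\frac58$ and $\frac14+B+B^2\eta\le\frac{25}{64}$, gives $0<\zeta\le\eta^2$. Since $1-\delta\le(1-\delta/2)^2$ and $\frac94\delta(1-\delta)<1-\delta/2$, we obtain

$$(1-s)\zeta\le\tfrac94\delta^4(1-\delta)^2<\delta^3(1-\delta/2)^3=s^3/8.$$

Put $s'=s+(1-s)\zeta$, so that $e^{F(y)+G(G(y))}=1-s'$. The last estimate gives $1/s-1/s'<s/8$.

Define $x'>0$ by $1+x'=\Phi(1-s')^2$. Identity (15) at $x$ gives $1/s\ge1/x+C_-$, that is, $x/(1+C_-x)\ge s$. Hence (15) at $x$ and at $-s'$ yields

$$\frac1s\ge\frac1x+C_++\frac s{16},\qquad \frac1{x'}\ge\frac1{s'}-C_++\frac s{16}.$$

Adding these, we get $1/x'-1/x\ge s/8-(1/s-1/s')>0$. So $x'<x$, which is (14). Since $G(G(y))\le0$, inequality (13) follows.

*The case $c<1$.* Let $\tilde F,\tilde G$ correspond to the parameters $B$ and $\tilde C=\frac12-B>C$. Then $\tilde F\le F\le0$ on the positive axis, and $0\le F\le\tilde F$ on the negative axis. Thus $F(F(y))\le\tilde F(\tilde F(y))<y$.

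Suppose that $\xi=G(y)<0$, and again put $x=e^y-1$. From $B(1+x)+\tilde C\le1$ we get $(1+x)(1-Bx)\ge1+\tilde Cx$. This means $\tilde G(y)\ge-y$. So $\xi\ge\tilde G(y)\ge-y$, and $u=1-e^\xi\le x/(1+x)$. Using $\tilde C\le\frac12$, we find

$$\tilde F(\xi)-F(\xi)=\int_C^{\tilde C}\frac{2u\,dt}{1-tu}\le\int_C^{\tilde C}\frac{2x\,dt}{1+(1-t)x}\le\int_C^{\tilde C}\frac{2x\,dt}{1+tx}=F(y)-\tilde F(y).$$

Therefore

$$0>F(y)+G(\xi)\ge\tilde F(y)+\tilde G(\xi)\ge\tilde F(y)+\tilde G(\tilde G(y)),$$

and (14) for $F$ follows from (14) for $\tilde F$. □

**Lemma 6.** *Let $(v_k)_{k\in\mathbb Z}$ be bounded, with $v_k\le\log4$ and $v_{k+1}=v_k+F(v_{k-1})$ for all $k$. Then $v_k\equiv0$.*

**Proof.** We repeatedly use the identity

$$v_{k+2}=G(v_k)+F(v_{k-1}).$$

Observe first that if $v_k\le0$ for all $k\le K$, then $v_k=0$ for all $k\le K$. Indeed, the sequence is nondecreasing there, and its limit at $-\infty$ is a zero of $F$. It therefore suffices to exclude $M=\sup v_k>0$.

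Passing to a limit of shifts, we may assume $v_5=M$. From $v_4\le v_5$ and $v_6\le v_5$ we get $v_3\le0\le v_4$. Also

$$M=G(v_3)+F(v_2)\le F(v_2),\tag{17}$$

so $v_2<0$. By the observation, there is a largest $j\le1$ with $v_j>0$. Put $y=v_j\le M$. We distinguish three cases.

1. Let $j=1$. Then $v_4=G(v_2)+F(y)<0$, a contradiction.

2. Let $j=0$. Then $v_2\ge G(y)+F(M)$ and $v_3=G(v_1)+F(y)\le F(y)$. By (17),
$$M\le G(F(y))+F\big(G(y)+F(M)\big).$$
If $G(y)\ge0$, the right-hand side is at most $F(F(M))$. If $G(y)<0$, its second term is at most $F(F(M))-G(y)$ by the Lipschitz property, and its first term is $F(y)+F(F(y))<G(y)$ by (13). In both situations $M\le F(F(M))$, contrary to (13).

3. Let $j\le-1$. Then $y+F(M)\le v_{j+1}\le0$, and the sequence is nondecreasing from index $j+3$ to index $2$. Hence
$$v_2\ge v_{j+3}=G(v_{j+1})+F(y)\ge H(y):=G(y+F(M))+F(y).$$
We have $0<y\le y_1=\min\{M,-F(M)\}$, and $H$ is concave on $[0,y_1]$. So $v_2\ge\min\{H(0),H(y_1)\}$. Here $H(0)=G(F(M))\ge F(M)$. If $G(M)\ge0$, then $y_1=-F(M)\le M$ and $H(y_1)=F(y_1)\ge F(M)$. If $G(M)<0$, then $y_1=M$ and $H(y_1)=F(M)+G(G(M))$. By Lemma 5, $F(v_2)<M$, contrary to (17). □

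**Theorem 1.** *Consider any regular run of (1), (3).*

1. *If $c\le0$, then $h_k\to\phi(\lambda_n)$ and $\|g_{k+1}\|/\|g_k\|\to\theta_n\ge q$.*
2. *If $0<c\le1$, then*
$$h_k\to\frac2{\lambda_1+\lambda_n},\qquad \frac{\|g_{k+1}\|}{\|g_k\|}\to q,\qquad \frac{g_{k,1}^2}{g_{k,n}^2}\to\frac{q-\theta_n}{q+\theta_1}.$$
*If $0<c<1$, then moreover $q^{-k}\|g_k\|$ has a finite positive limit.*

**Proof.** Let $c\le0$. Then $h_k\ge1+\theta\ge h_*$, so each $W_i^k$ is nonincreasing by (5). If one of them had a positive limit, $\gamma_k$ would stay away from $1$, and $h_k$ would stay above some $h>h_*$. Then (5) would force $W^k\to0$, a contradiction. So $W^k\to0$, which proves the first statement.

Let $0<c\le1$. By Lemmas 2 and 4, $\Omega\subset Y$, and on $\Omega$ the variable $w$ lies in a compact subset of $(0,4]$. Every point of $\Omega$ lies on a two-sided orbit in $\Omega$. By (8), Lemma 6 applies to $v_k=\log w_k$ along that orbit. Thus $\Omega=\{z_*\}$. This gives the three limits, the last one by (6).

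For $c<1$, all eigenvalues in Lemma 1 lie inside the unit disc. Then $z_k\to z_*$ geometrically, and $\prod_k(r(z_k)/q)$ converges to a positive number. □

## 4. The Worst-Case Rate and Acceleration for $c>1$

We use the invariant measure method of Yang and Yuan [10]. Lemma 3 is the additional ingredient that hybrid steps require.

For a probability measure $\mu$ on $X$, put $\chi(\mu)=\int\log r\,d\mu$. For $t\in\mathbb R$, let $\mathcal M_t$ be the set of $T$-invariant probability measures with $\chi(\mu)\ge t$.

The functional $\chi$ is weakly upper semicontinuous. If $\chi(\mu)>-\infty$, then $T$ is continuous $\mu$-almost everywhere. It follows that $\mathcal M_t$ is compact. It also follows that $\mathcal M_t$ contains every weak limit of empirical measures of orbit segments whose lengths tend to infinity and whose averages of $\log r$ have lower limit at least $t$.

**Lemma 7.** *Every $\mu\in\mathcal M_t$ satisfies $\chi(\mu)\le\log\max\{q,\theta\}$. If $\theta<q$, equality holds only for the point mass at $z_*$.*

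**Proof.** By ergodic decomposition, we may assume that $\mu$ is ergodic. The set $J=\{i:p_i>0\}$ cannot grow along an orbit, so it is almost everywhere constant. For $i\in J$, the increments of $\frac12\log p_i$ are $\log|1-h\lambda_i|-\log r$. The theorems of Birkhoff and Poincaré therefore give

$$\int\log|1-h\lambda_i|\,d\mu=\chi(\mu),\qquad i\in J.\tag{18}$$

If $J=\{i\}$, then $\chi(\mu)=\log\theta_i\le\log\theta$.

Otherwise, restrict the problem to the eigenvalues indexed by $J$. Let $l'<u'$ be the extreme ones, and let $q'\le q$ and $\theta'\le\theta$ be the corresponding constants. Almost everywhere $h>\phi(u')$. If $\theta'\ge q'$, this implies $|1-hl'|<|1-hu'|$, contrary to (18). So $\theta'<q'$, and Lemma 3 applies to the rescaled restricted problem. By recurrence, its eventual bound on $h$ holds almost everywhere. Integrating the corresponding function $\Psi$ and using (18), we get $\chi(\mu)\le\log q'$.

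If $\theta<q$ and $\chi(\mu)=\log q$, then $q'=q$ and $h=h_*$ almost everywhere. By (18), $J=\{1,n\}$. The Rayleigh quotient equals $\gamma_*$ almost everywhere, so $\mu$ is concentrated at $z_*$. □

**Theorem 2.** *Every run of (1), (3) satisfies*

$$\limsup_{k\to\infty}\|g_k\|^{1/k}\le\max\{q,\theta_n\},$$

*with equality for some $x_0$ and $h_0$. All runs converge to $x^*$ if and only if $a+b\lambda_n<2$.*

**Proof.** Apply Lemma 7 to limits of the empirical measures of $z_1,\dots,z_k$. Equality holds on the stationary orbit $z_*$ if $\theta<q$, and in the top eigenspace if $\theta\ge q$. If $\theta\ge1$, then $g_{k+1,n}\ge g_{k,n}$ for all $k\ge1$. □

Next we show that, for $c>1$, the slow state $z_*$ is almost never the limit.

**Lemma 8.** *Fix $h_0>0$ with $I-h_0A$ nonsingular. For almost every $x_0$, no $g_{k,i}$ vanishes. If $c>1$, then $z_k\not\to z_*$ for almost every $x_0$.*

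**Proof.** If $\lambda_j$ is the largest eigenvalue present in $g_0$, then $h_k\lambda_j\ge1+\theta_j>1$ for $k\ge1$. So the run never terminates, and $h_k$ is a continuous rational function of $p^0\in\Delta$. For $k\ge1$ it is not constant, since it equals $\phi(\lambda_i)$ at the $i$th vertex. Thus each set $\{h_k\lambda_i=1\}$ is null. The map $x_0\mapsto p^0$ is almost everywhere a submersion, so the first claim follows.

Consider the rational map $\Lambda_k:W^0\mapsto z_k$ on the open set where all $p_i^k$ are positive. It has finite fibres. Indeed, $W^0\mapsto W^1$ is injective. Furthermore, if $T(p,h)=(p',\phi(\gamma'))$ with all $p_i'>0$, then

$$\sum_{i=1}^n\frac{(\lambda_i-\gamma')\,p_i'}{(1-h\lambda_i)^2}=0.$$

The poles are distinct, so this equation has finitely many solutions $h$, and each of them determines $p$. By the constant rank theorem, $\Lambda_k$ has rank $n-1$ somewhere. Being rational, it is an immersion almost everywhere.

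Let $c>1$. By Lemma 1, $DT(z_*)$ has an expanding subspace of dimension $2$ and a contracting subspace of dimension $n-2$. Equip them with adapted norms, and let $\Sigma$ be the set of points whose orbits stay in a sufficiently small neighborhood of $z_*$. If the difference of two such orbits had a larger expanding than contracting component, this would persist, and the expanding component would grow geometrically. That is impossible, so $\Sigma$ is a Lipschitz graph over a subset of $\mathbb R^{n-2}$.

Hence every $\Lambda_k^{-1}(\Sigma)$ is null in $\mathbb R^{n-1}$. An orbit converging to $z_*$ must enter $\Sigma$. □

**Lemma 9.** *Let $c>1$. There is an open neighborhood $U$ of $z_*$ with the following property. If an orbit visits $U$ infinitely often, and $p_i^k\to0$ for all interior $i$, then $z_k\to z_*$.*

**Proof.** The roots of $\omega^2-\omega+c$ are nonreal, with modulus $\sqrt c$. Choose a norm on $\mathbb R^2$ that the $(W_1,h)$ block of $DT(z_*)$ multiplies by $\sqrt c$. Let $\nu(z)$ be the norm of $(W_1-W_*,h-h_*)$, with $\nu=\infty$ if $p_n=0$. The function $\nu:X\to[0,\infty]$ is continuous at each point of $Y$.

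Let $(z,z')$ be a limit point of the pairs $(z_k,z_{k+1})$. Both points lie in $Y$, and $h'=\phi(\sum\lambda_ip_i)$. Suppose that $z'$ is close to $z_*$. Then $W_1$ is close to $W_*$, so $z'=Tz$, and $m_1(h)^2=W_1'/W_1$ is close to $1$. Since $m_1>-l$, this forces $h$ to be close to $h_*$. Linearization at $z_*$ now gives $\varepsilon_0>0$ and $\vartheta<1$, independent of the orbit, such that

$$\nu(z')\le\varepsilon_0\ \Longrightarrow\ \nu(z)\le\vartheta\,\nu(z').\tag{19}$$

Let $U=\{\nu<\varepsilon_0\}$. Applying (19) to a point $z'$ that realizes $\liminf\nu(z_k)$ shows that this lower limit is zero. If $\nu(z_k)\not\to0$, there is $\varepsilon\in(0,\varepsilon_0]$ with $\nu(z_k)>\varepsilon\ge\nu(z_{k+1})$ for infinitely many $k$. A limit of these pairs contradicts (19). □

**Theorem 3.** *Let $c>1$, and fix $h_0>0$ with $I-h_0A$ nonsingular. There is $\rho<q$, depending only on $A$, $a$ and $b$, such that for almost every $x_0$ the iteration (1), (3) has the following properties.*

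1. *The step sizes $h_k$ have no limit.*
2. *$\|g_k\|=o(q^k)$.*
3. *$\liminf\|g_k\|^{1/k}\le\rho$. If $c\le\frac{11}{10}$ or $n=2$, then also $\limsup\|g_k\|^{1/k}\le\rho$.*

**Proof.** By Lemma 8, we may take a regular run with $z_k\not\to z_*$.

1. Suppose that $h_k\to h$. If $h<h_*$, the lowest component dominates, so $h=\phi(l)>h_*$. If $h>h_*$, the highest component dominates, so $h=\phi(1)<h_*$. If $h=h_*$, the interior $W_i^k$ tend to zero and $\gamma_k\to\gamma_*$, so $z_k\to z_*$. Each case is contradictory.

2. Put
$$D_k=\log\|g_k\|-k\log q,\qquad S_k=\frac{\log g_{k,1}+l\log g_{k,n}}{1+l}-k\log q.$$
Then $S_{k+1}-S_k=\Psi(h_k)-\log q$. By Lemma 3 and the first statement, $S_k\to-\infty$.

   Let $V$ be an open neighborhood of $z_*$ on which $p_1$ and $p_n$ stay away from zero. The difference $D_k-S_k$ is bounded at the visits to $V$. There is $\varepsilon>0$ such that, on every sufficiently long segment avoiding $V$, the average of $\log r$ is at most $\log q-\varepsilon$. Otherwise we would obtain $\mu\in\mathcal M_{\log q}$ with $\mu(V)=0$, contrary to Lemma 7.

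   If there are finitely many visits, this gives $D_k\to-\infty$. If there are infinitely many, then, since $r$ is bounded, $D_k$ exceeds its value at the latest visit by at most a constant. Again $D_k\to-\infty$.

3. Choose $\rho_0\in(0,q)$ larger than $|1-h_*\lambda_i|$ for all interior $i$. The conditions
$$\mu(U)>0,\qquad \int\log|1-h\lambda_i|\,d\mu<\log\rho_0\quad(1<i<n)\tag{20}$$
define a weakly open set containing the point mass at $z_*$. By Lemma 7, the compact sets $\mathcal M_t$ decrease to that point mass as $t\uparrow\log q$. So (20) holds throughout $\mathcal M_{\log\rho}$ for some $\rho\in(\rho_0,q)$.

   Suppose that $\liminf\|g_k\|^{1/k}>\rho$. Then every limit of the empirical measures of $z_1,\dots,z_k$ satisfies (20). Hence the orbit visits $U$ infinitely often, and $\limsup g_{k,i}^{1/k}\le\rho_0$ for interior $i$. The latter gives $p_i^k\to0$. Lemma 9 yields $z_k\to z_*$, a contradiction.

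   If $c\le\frac{11}{10}$ or $n=2$, then $p_i^k\to0$ for interior $i$, by Lemma 4 or vacuously. If $\limsup\|g_k\|^{1/k}>\rho$, one limit measure satisfies (20). This gives infinitely many visits to $U$, and the same contradiction. □

## 5. Results for the HSM, modADS and HmodADS Methods

We return to the original scale of $A$. All methods in this section use unit backtracking steps. Statements about almost every $x_0$ assume that $I-h_0A$ is nonsingular.

**Corollary 1.** *If $a+b\lambda_n\ge\frac32$, then every regular run satisfies*

$$\frac{\|g_{k+1}\|}{\|g_k\|}\to\max\{q,\ a+b\lambda_n-1\}.$$

*If $a$ and $b\lambda_n$ are fixed with $a+b\lambda_n<\frac32$, and $\lambda_n/\lambda_1$ is large enough, then $\|g_k\|=o(q^k)$ for almost every $x_0$.*

**Proof.** Let $\theta_n\ge\frac12$. By Theorem 1 it suffices to show $c\le1$, and we may assume $\theta_n<q$. By (6), $(q+\theta_1)/a<1-\lambda_1/\lambda_n=2q/(1+q)$. Hence

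$$c<\frac{4q-2}{q(1+q)}=1-\frac{(1-q)(2-q)}{q(1+q)}<1.$$

For the second claim, $c\to2(2-a-b\lambda_n)>1$ as $\lambda_1/\lambda_n\to0$, and Theorem 3 applies. □

For HSM, solving $c\le1$ shows that acceleration is lost exactly when

$$\alpha\ge1+\frac q4\left(\sqrt{q^2+8}-q\right).$$

For HmodADS, formula (4) becomes

$$c(\alpha)=\frac2{q^2}\Big(\frac{1+q}\alpha-1-\lambda_n\Big)\big(\alpha(1+\lambda_1)-1+q\big).$$

Its derivative is $2q^{-2}\big((1-q^2)\alpha^{-2}-(1+\lambda_1)(1+\lambda_n)\big)$, which is negative for $\alpha\ge1$. Let $\alpha_c$ be the least $\alpha\ge1$ with $c(\alpha)\le1$. The proof of Corollary 1 shows that $\alpha_c<\frac32$.

**Corollary 2.** *If $\alpha\ge\alpha_c$, the asymptotic factor of every regular HmodADS run is at least the worst-case factor of modADS. If $1<\alpha_c<\alpha$, then for almost every $x_0$,*

$$\frac{\|g_k^{\mathrm{modADS}}\|}{\|g_k^{\mathrm{HmodADS}}\|}\to0.$$

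**Proof.** By Theorems 1 and 2, the two factors are $\max\{q,\alpha(1+\lambda_n)-1\}$ and $\max\{q,\lambda_n\}$.

If $\alpha_c>1$, then $c(1)>1$, so the numerator is $o(q^k)$ by Theorem 3. If $\alpha>\alpha_c$, the denominator is at least a positive multiple of $q^k$. For $c(\alpha)>0$ this is part of Theorem 1. For $c(\alpha)\le0$ it follows from $g_{k+1,n}\ge\theta_ng_{k,n}\ge q\,g_{k,n}$. □

Table 1 evaluates the theorems for $\lambda_1=0.01$ and $\lambda_n=0.19$, so that $q=0.9$ and $h_*=10$. The interior eigenvalues are arbitrary. Here Proposition 1 holds for all $\alpha<2$, and the initialization $\gamma_0=1$ of [5] makes $I-h_0A$ nonsingular.

**Table 1.** Behavior of modADS ($\alpha=1$) and HmodADS from almost every starting point. The endpoints are rounded.

| Range of $\alpha$ | Step sizes | Gradient norms |
|---|---|---|
| $1$ to $1.192$ | no limit | $o(0.9^k)$ |
| $1.192$ to $1.230$ | no limit | R-linear factor below $0.9$ |
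| $1.230$ to $1.597$ | tend to $10$ | ratio tends to $0.9$ |
| $1.597$ to $1.681$ | tend to $119\alpha/19$ | ratio tends to $1.19\alpha-1$ |
| $1.681$ to $2$ | tend to $119\alpha/19$ | do not tend to zero |

**Remark 1.** The analysis in [5] considers both $d_k=-\alpha g_k$ and $d_k=-\alpha\gamma_k^{-1}g_k$. Proposition 1 covers the first direction. With the second, unit steps are accepted near $z_*$ when $\alpha<2(1-\sigma)$. So for $0<c<1$ the slow state still attracts an open set of states, but we make no global claim for that variant.

**Remark 2.** The general convergence statement in [5, Theorem 1] needs an additional hypothesis. For $f(x)=\frac12\|x\|^2$ and $\gamma_0=1$, the two directions coincide. If $1<\alpha\le2(1-\sigma)$, the unit step is accepted, and $x_{k+1}=(1-2\alpha)x_k$ diverges for $x_0\ne0$.

## 6. Conclusions

On strictly convex quadratics with unit backtracking steps, the methods (3) beat the best constant step from almost every starting point exactly when

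$$2(q-\theta_n)(q+\theta_1)>aq^2.$$

This assumes that the first step size is not a reciprocal eigenvalue. When the inequality fails, the step sizes of every regular run converge, and the run attains the worst-case factor $\max\{q,\theta_n\}$. For unit-step HSM and HmodADS this happens throughout the upper half, $\alpha\ge3/2$, of Khan's parameter range.

For $n\ge3$ and $c>11/10$, we proved $\|g_k\|=o(q^k)$ along the whole sequence, but an exponential improvement only along a subsequence. Runs with active backtracking and nonquadratic objectives are outside the scope of our theorems.

## References

1. Stanimirović, P.S.; Miladinović, M.B. Accelerated gradient descent methods with line search. *Numer. Algorithms* **2010**, 54, 503–520.
2. Khan, S.H. A Picard–Mann hybrid iterative process. *Fixed Point Theory Appl.* **2013**, 2013, 69.
3. Petrović, M.; Rakočević, V.; Kontrec, N.; Panić, S.; Ilić, D. Hybridization of accelerated gradient descent method. *Numer. Algorithms* **2018**, 79, 769–786.
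4. Petrović, M.J.; Valjarević, D.; Ilić, D.; Valjarević, A.; Mladenović, J. An improved modification of accelerated double direction and double step-size optimization schemes. *Mathematics* **2022**, 10, 259.
5. Petrović, M.J.; Vučetić, A.; Jovanović Spasojević, T. Hybrid modified accelerated gradient method for optimization processes. *Mathematics* **2024**.
6. Barzilai, J.; Borwein, J.M. Two-point step size gradient methods. *IMA J. Numer. Anal.* **1988**, 8, 141–148.
7. Raydan, M. On the Barzilai and Borwein choice of steplength for the gradient method. *IMA J. Numer. Anal.* **1993**, 13, 321–326.
8. Dai, Y.-H.; Liao, L.-Z. R-linear convergence of the Barzilai and Borwein gradient method. *IMA J. Numer. Anal.* **2002**, 22, 1–10.
9. Li, D.; Sun, R. On a faster R-linear convergence rate of the Barzilai–Borwein method. arXiv:2101.00205, 2021.
10. Yang, S.; Yuan, Y.-X. The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839, 2026.
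11. Li, D.; Jiang, X.; Hong, M. Barzilai–Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$. arXiv:2607.21579, 2026.
12. Akaike, H. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.* **1959**, 11, 1–16.
13. Raydan, M.; Svaiter, B.F. Relaxed steepest descent and Cauchy–Barzilai–Borwein method. *Comput. Optim. Appl.* **2002**, 21, 155–167.
14. Haycroft, R.; Pronzato, L.; Wynn, H.P.; Zhigljavsky, A.A. Optimal experimental design and quadratic optimization. *Tatra Mt. Math. Publ.* **2008**, 39, 115–123.
15. Chehab, J.-P.; Kemlin, G.; Raydan, M.; Saad, Y. Eigenvector-based acceleration strategies for gradient-type methods. arXiv:2601.11145, 2026.
16. Levin, S.A.; May, R.M. A note on difference-delay equations. *Theor. Popul. Biol.* **1976**, 9, 178–187.
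17. Bartha, F.A.; Garab, Á.; Krisztin, T. Local stability implies global stability for the 2-dimensional Ricker map. arXiv:1209.2406, 2012.
18. Wright, E.M. A non-linear difference-differential equation. *J. Reine Angew. Math.* **1955**, 194, 66–87.
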